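# The feature subspace of conditional kernel CCA can be polynomially harder to learn than its canonical functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Sun assess conditional kernel CCA by a distance between feature subspaces and by the Hilbert–Schmidt error of the normalized conditional cross-covariance operator. We find the minimax exponents of both measures, and of the classical variance error of the canonical functions. We assume their approximation condition, with indices $r,q,t$, and a fixed, sufficiently small lower bound on the spectral gap. The marginals are arbitrary laws on $[0,1]^D$. The kernels are either universal and infinitely smooth ($p=0$), or of Sobolev order $\beta>D/2+1$ ($p=D/(2\beta)$). With $s=\min\{r,q,t\}$, and with feature errors summed over the two views, the exponents for functions, subspaces and operator are respectively
$$\frac{s}{2s+p},\qquad \min\Big\{\frac{s}{2s+p},\,s\Big\},\qquad \min\Big\{\frac{s}{2s+p},\,s,\,\frac{r}{2r+2p},\,\frac{r}{r+1}\Big\}.$$
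The upper bounds match the lower bounds up to an arbitrarily small power of the sample size $m$. For Gaussian kernels and $s<1/2$, the canonical functions can be learned at nearly the rate $m^{-1/2}$, while the minimax rate of the subspace distance is exactly $m^{-s}$.

*MSC:* 62H20, 62C20, 68T05

*Keywords:* Conditional kernel CCA; Minimax lower bound; Subspace distance; Reproducing kernel Hilbert space

## 1. Introduction

Canonical correlation analysis (CCA) summarizes the dependence between two random vectors by a few pairs of features. Kernel CCA looks for nonlinear features in reproducing kernel Hilbert spaces (RKHSs). Its consistency was proved by Fukumizu, Bach and Gretton [10], and convergence rates were given in [5]. Fan and Lian [7] obtained matching upper and lower bounds for the canonical functions in terms of eigenvalue decay. For linear CCA, Ma and Li [15] found minimax rates for the principal angles between spaces of canonical variates.

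A third variable can be discounted through the normalized conditional cross-covariance operator (NCCCO) of [11]. Cai and Sun [6] built conditional kernel CCA on this operator. Since its largest singular value may be multiple, they replaced the classical variance error by a distance between singular subspaces in the RKHS. Under an approximation assumption they bounded the operator error and the subspace distance by powers of $1/m$, with exponents at most $1/5$ and $1/10$. They proposed the operator error as a surrogate for learning ability, and asked whether the rates can be improved, in particular through the choice of kernel.

This paper finds the best possible exponents under their assumption and a fixed small spectral gap. It covers Gaussian kernels, Gaussian–polynomial mixtures and Matérn kernels of smoothness greater than one, on a cube and with arbitrary marginals. The three measures can have three different exponents, for two reasons.

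First, the feature subspace depends on the square root of a marginal covariance operator. An atom too light to be sampled can rotate the subspace while leaving the canonical functions almost unchanged. Second, for universal kernels the approximation assumption forces the leading canonical functions to have moments of every order. Such atoms therefore do not obstruct the estimation of the functions.

The exponent $s/(2s+p)$ is familiar from kernel regression, and its minimum with $s$ occurs in upper bounds for misspecified ridge estimators [8,14]. Here that minimum is a barrier for every estimator of the subspaces, but not for estimators of the functions. To our knowledge, this separation and the lower bounds for conditional kernel CCA have not appeared in the literature.

Section 2 sets up the problem and states the main results. Section 3 extends them to additional unpaired data. The proofs are in Section 4, and Section 5 concludes.

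## 2. Theoretical background and main results

### 2.1. Brief review of conditional kernel CCA

Let $X,Y,Z$ take values in $\mathcal I=[0,1]^D$. Each variable has a kernel $k$, an RKHS $\mathcal H$ and a feature map $\Phi(x)=k(\cdot,x)$. We add subscripts when the variable matters. The kernels are scaled so that $k(x,x)\le 1/4$.

**Kernel Assumption (KA).** *One of the following holds.*

1. *Each RKHS equals the Sobolev space $H^\beta(\mathcal I)$ with an equivalent norm, where $\beta>D/2+1$. We put $p=D/(2\beta)$.*
2. *Each kernel is universal on $\mathcal I$ and is the restriction of a $C^\infty$ kernel on $\mathbb R^D$. We put $p=0$.*

In both cases $\mathcal H$ is dense in $C(\mathcal I)$, so the feature vectors of distinct points are linearly independent. Also, $\mathcal H$ embeds continuously in $H^{D/(2\kappa)}(\mathcal I)$ for every $\kappa\in(p,1)$; for case 2 see [19, Corollary 4.36]. By Sobolev embedding, the functions in its unit ball have uniformly Hölder gradients. Hence $\Phi$ is differentiable in the interior of $\mathcal I$.

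Write $(a\otimes b)h=\langle b,h\rangle a$ and $\phi_X=\Phi_X(X)-\mathbb E\Phi_X(X)$, so that $\|\phi_X\|\le1$. Put $\Sigma_{YX}=\mathbb E\,\phi_Y\otimes\phi_X$ and $\Sigma_X=\Sigma_{XX}$. There is a unique contraction $V_{YX}$ between the closures of the ranges of $\Sigma_X$ and $\Sigma_Y$ with $\Sigma_{YX}=\Sigma_Y^{1/2}V_{YX}\Sigma_X^{1/2}$ [1]. It is extended by zero. The NCCCO is
$$V=V_{YX}-V_{YZ}V_{ZX}.$$

We also need its counterpart in $L^2$. Define $\iota:\mathcal H_X\to L^2(P_X)$ by $\iota h=h-\mathbb Eh(X)$, and put $K=\iota\iota^*$. Then $\Sigma=\iota^*\iota$, and the polar decomposition reads
$$\iota^*=UK^{1/2}=\Sigma^{1/2}U .$$
By universality, $U$ is isometric on the functions of mean zero, and it annihilates constants. Let $T_{YX}f=\mathbb E[f(X)\mid Y]-\mathbb Ef(X)$. Since $\Sigma_{YX}=\iota_Y^*T_{YX}\iota_X$, we have $V_{YX}=U_YT_{YX}U_X^*$. Thus $V=U_YTU_X^*$, where
$$Tf=(T_{YX}-T_{YZ}T_{ZX})f=\mathbb E\big[f(X)-\mathbb E[f(X)\mid Z]\,\big|\,Y\big].\tag{2.1}$$
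In particular $\|T\|\le1$. The hypothesis of [6] is the following.

**Approximation Assumption (AA).** *For some $r,q,t,M>0$, each of the operators*
$$V_{YX}\Sigma_X^{-r},\quad V_{XY}\Sigma_Y^{-r},\quad V_{YZ}\Sigma_Z^{-q},\quad V_{ZY}\Sigma_Y^{-q},\quad V_{ZX}\Sigma_X^{-t},\quad V_{XZ}\Sigma_Z^{-t}$$
*has Hilbert–Schmidt norm at most $M$.*

Negative powers are taken on the nonzero eigenspaces. AA is equivalent to the same bounds with $T,K$ in place of $V,\Sigma$. It remains true when the indices are decreased. Throughout,
$$s=\min\{r,q,t\},\qquad u=\min\{r,t\}.$$
AA gives
$$T^*=K_X^{u}W,\qquad T=K_Y^{s}W',\qquad \|W\|_{\rm HS},\ \|W'\|_{\rm HS}\le 2M.\tag{2.2}$$

### 2.2. Three consistency measures

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $V$. Fix $l\ge1$ and $0<\tau<1$. Let $\mathcal P$ be the class of all laws of $(X,Y,Z)$ that satisfy AA and
$$\sigma_l^2-\sigma_{l+1}^2\ge\tau .$$
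This covers a largest singular value of multiplicity $l$, as well as the multiple setting of [6, Section 3].

The *feature subspaces* $S_X\subset\mathcal H_X$ and $S_Y\subset\mathcal H_Y$ are spanned by the first $l$ right and left singular vectors of $V$. The corresponding singular subspaces $\mathcal F_X,\mathcal F_Y$ of $T$ are spanned by the *canonical functions*. Thus $S_X=U_X\mathcal F_X$.

For subspaces with orthogonal projections $\Pi,\Pi'$, let $d=2^{-1/2}\|\Pi-\Pi'\|_{\rm HS}$. When both have dimension $l$, this is the distance $(l-\operatorname{tr}\Pi\Pi')^{1/2}$ of [6]. Given $m$ independent triples, we consider
$$\begin{aligned}
\mathcal E_{\rm var}&=d(\widehat{\mathcal F}_X,\mathcal F_X)+d(\widehat{\mathcal F}_Y,\mathcal F_Y),\\
\mathcal E_{\rm sub}&=d(\widehat S_X,S_X)+d(\widehat S_Y,S_Y),\\
\mathcal E_{\rm op}&=\|\widehat V-V\|_{\rm HS}.
\end{aligned}$$
For $\mathcal E_{\rm var}$ the estimator returns $l$ functions per view, and $\widehat{\mathcal F}$ is the span of their centered versions in $L^2$, as in [15]. For $l=1$ and functions of unit variance, $d(\widehat{\mathcal F}_X,\mathcal F_X)$ is within a factor $\sqrt2$ of the classical error $\min_\pm\operatorname{Var}(\widehat f\pm f)^{1/2}$.

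### 2.3. Minimax analysis

Define
$$\alpha_{\rm var}=\frac{s}{2s+p},\qquad \alpha_{\rm sub}=\min\{\alpha_{\rm var},s\},\qquad \alpha_{\rm op}=\min\Big\{\alpha_{\rm sub},\frac r{2r+2p},\frac r{r+1}\Big\}.$$
Constants $c,C$ may depend on the kernels and on fixed parameters, but not on $m$ or on the law. The symbols $O_P$ and $o_P$ are uniform over $\mathcal P$.

**Theorem 1.** *Assume KA. For all $r,q,t,M>0$ and $l\ge1$ there are $\tau_0,c>0$ such that, for $\tau\le\tau_0$, all large $m$ and each $\star\in\{{\rm var},{\rm sub},{\rm op}\}$,*
$$\inf_{\rm estimators}\ \sup_{P\in\mathcal P}\ P^m\big(\mathcal E_\star\ge c\,m^{-\alpha_\star}\big)\ge\tfrac14 .$$
*The supremum may be restricted to laws with $\sigma_1=\cdots=\sigma_l$.*

**Theorem 2.** *Assume KA. For every $\gamma>0$ there are estimators, depending on $r,q,t,l,\gamma$ and the kernels, such that uniformly over $\mathcal P$*
$$\mathcal E_\star=O_P(m^{-\alpha_\star+\gamma}),\qquad \star\in\{{\rm var},{\rm sub},{\rm op}\}.$$
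*If $2s+p<1$, there is an estimator with $\mathcal E_{\rm sub}=O_P(m^{-s})$.*

**Remark 1.** Let $s_1=\min\{s,1\}$. With the best regularization parameter, Theorems 1 and 2 of [6] give the exponent $s_1/(2s_1+3)$ for the operator and half of it for the subspaces, for every bounded kernel. For $r=q=t=1/4$ these are $1/14$ and $1/28$. With Gaussian kernels the minimax exponents are $1/5$ and $1/4$, and that of the canonical functions is $1/2$.

**Remark 2.** Remark 4 of [6] controls the variance error through the subspace error, which in turn is controlled by the operator error. Our theorems show that both steps can lose a power of $m$. Indeed, $\alpha_{\rm sub}<\alpha_{\rm var}$ exactly when $2s+p<1$. If in addition $r=s$, then $\alpha_{\rm op}<\alpha_{\rm sub}$.

**Remark 3.** The proofs also treat $d(\widehat S_X,S_X)$ alone. Under the hypotheses of Theorem 1, its minimax exponent is $\min\{u,u/(2u+p)\}$ if $p=0$ or $q\ge u$. See Steps 1 and 2 of Section 4.1 and (4.8).

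## 3. Extension to unpaired data

The extra difficulty of the subspace distance comes from the marginals. To quantify this, suppose that besides the $m$ triples we observe $N=N(m)$ further independent draws from each of $P_X$ and $P_Y$.

**Theorem 3.** *Assume KA, $2s+p<1$ and $\tau\le\tau_0$. For large $m$, every estimator satisfies*
$$\mathcal E_{\rm sub}\ge c\big(m^{-\alpha_{\rm var}}+(m+N)^{-s}\big)$$
*with probability at least $1/4$ under some $P\in\mathcal P$. For every $\gamma>0$, some estimator satisfies*
$$\mathcal E_{\rm sub}=O_P\big(m^{-\alpha_{\rm var}+\gamma}+(m+N)^{-s}\big).$$

Thus, with $N\asymp m^\theta$, the subspaces have the same exponent as the functions exactly when $\theta\ge1/(2s+p)$.

## 4. Proof of main results

### 4.1. Proof of Theorem 1

We use two standard testing bounds [20, Theorems 2.2 and 2.5, Lemma 2.9]. In either situation below, every estimator has error at least $\delta$ with probability at least $1/4$ under one of the laws.

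- **(Le Cam)** Two laws have targets at least $2\delta$ apart and squared Hellinger distance at most $1/(4m)$.
- **(Fano)** Laws indexed by $\omega\in\{\pm1\}^J$, $J\ge8$, have pairwise Kullback–Leibler divergences at most $c_0J/m$, where $c_0$ is an absolute constant. Their targets are at least $2\delta$ apart whenever the indices differ in at least $J/8$ places.

We first construct members of $\mathcal P$. Call a finitely supported marginal $\mu$ *admissible* if the $l$-th eigenvalue of its operator $K$ is at least $c_1$. Here $c_1>0$ is fixed small enough to cover the families used below. For such $\mu$ we use the following notation:

- $e_1,\dots,e_l$ is an orthonormal basis of the span of the first $l$ eigenfunctions of $K$;
- $E_\mu$ is the orthogonal complement of $1,e_1,\dots,e_l$ in $L^2(\mu)$;
- $\lambda(\mu)>0$ is the least eigenvalue of $K$ on the functions of mean zero.

Since $\|\iota h\|_\infty\le\|h\|$, for $a>0$ and $g\in E_\mu$ we have
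$$\|e_j\|_\infty\le c_1^{-1/2},\qquad \|K^{-a}e_j\|\le c_1^{-a},\qquad \|K^{-a}g\|\le\lambda(\mu)^{-a}\|g\|.\tag{4.1}$$
If every $f\in L^2(\mu)$ extends to some $h\in\mathcal H$ with $\|h\|\le A\|f\|$, then
$$\lambda(\mu)\ge A^{-2}.\tag{4.2}$$
Indeed, $\|f\|^2=\langle\iota^*f,h\rangle\le A\|K^{1/2}f\|\,\|f\|$ when $f$ has mean zero.

Let $\nu$ be an admissible marginal for $Y$, with basis $\psi_1,\dots,\psi_l$. Let $\nu'$ be uniform on two fixed points, and let $\chi$ take the values $1$ and $-1$ there.

**Lemma 1.** *There is $\sigma>0$ such that the following densities with respect to $\mu\otimes\nu\otimes\nu'$ are at least $1/2$. They define laws satisfying AA, with marginals $\mu,\nu,\nu'$, with $\sigma_1=\cdots=\sigma_l=\sigma$ and with $\sigma_{l+1}\le\sigma/2$.*

*(a) Let $g\in E_\mu$ satisfy $\|g\|_\infty\le1/2$ and $\|g\|\le\lambda(\mu)^u$. Put $\rho=(1-\|g\|^2)^{1/2}$, and let $P_{\mu,g}$ have density*
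$$1+\sigma\rho\, e_1(x)\psi_1(y)+\sigma\sum_{j=2}^l e_j(x)\psi_j(y)+\begin{cases}\sigma g(x)\psi_1(y),&r\le t,\\ \sqrt\sigma\,\chi(z)\big(\psi_1(y)-g(x)\big),&t<r.\end{cases}$$
*Then $T=\sigma\sum_j\psi_j\otimes f_j$, where $f_1=\rho e_1+g$ and $f_j=e_j$ for $j\ge2$.*

*(b) Let $G\in E_\mu\otimes E_\nu$ satisfy $G\ge-1$ and $\|G\|\le\frac12\min\{\lambda(\mu),\lambda(\nu)\}^r$. Let $Q_G$ have density*
$$1+\sigma\sum_{j=1}^le_j(x)\psi_j(y)+\sigma G(x,y).$$
*Then $T$ is the integral operator whose kernel is this density minus one.*

**Proof.** By (4.1), the densities are at least $1/2$ for small $\sigma$. Each added term has mean zero in each variable that it involves, which gives the marginals.

When the density does not involve $z$, we have $T=T_{YX}$. In the remaining case $T_{ZX}=-\sqrt\sigma\,\chi\otimes g$ and $T_{YZ}=\sqrt\sigma\,\psi_1\otimes\chi$, so $-T_{YZ}T_{ZX}=\sigma\,\psi_1\otimes g$. This gives the formulas for $T$ and its singular values.

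The function $g$ enters only a pair of variables whose index in AA is $u$. Hence (4.1) bounds all six norms in AA by $C\sqrt\sigma$, which is at most $M$ for small $\sigma$. □

We take $\tau_0=3\sigma^2/4$. The next lemma is the central example. Two nearby support points create an eigenvalue of order $h^2$. A further atom of mass $h^2$ then changes the action of $U$ on the corresponding eigenfunction by an amount of order one.

**Lemma 2.** *There are points $x_0,\dots,x_l,x_*$ and a direction $v$ with the following property. Put $x_h=x_0+hv$, let $\mu_0$ be uniform on $x_0,x_h,x_1,\dots,x_l$, and set*
$$\mu_1=(1-h^2)\mu_0+h^2\delta_{x_*},\qquad \vartheta=\sqrt{(l+2)/2}\,\big(\mathbf 1_{x_h}-\mathbf 1_{x_0}\big).$$
*Let $U_i$ be the polar factor for $\mu_i$ and $\Pi_i$ the projection onto $E_{\mu_i}$. As $h\downarrow0$:*

*(a) both marginals are admissible, and $\lambda(\mu_i)\ge ch^2$;*

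*(b) their bases $e_{ij}$ can be chosen so that $e_{1j}-e_{0j}=O(h)$ and $\Pi_i\vartheta-\vartheta=O(h)$ uniformly, and $U_ie_{ij}=\xi_j+O(h)$ for a fixed orthonormal system $\xi_1,\dots,\xi_l$;*

*(c) $U_i\Pi_i\vartheta\to\zeta_i$, where $\zeta_0\ne\zeta_1$ and both vectors are orthogonal to every $\xi_j$.*

**Proof.** Since $\Phi$ is not constant, there are an interior point $x_0$ and a direction $v$ with $\dot\Phi=\partial_v\Phi(x_0)\ne0$. The vectors $\Phi(x)-\Phi(x_0)$, $x\ne x_0$, are linearly independent. After at most one point is discarded, they remain independent when $\dot\Phi$ is added. Choose distinct $x_1,\dots,x_l$ among the remaining points. Let $R$ be the span of the $\Phi(x_j)-\Phi(x_0)$, and let $Q$ be the projection onto $R^\perp$.

Choose another remaining point $x_*=x_0+h_*v$, with $h_*>0$ small and fixed. Put
$$a_1=(2l+4)^{-1/2}Q\dot\Phi,\qquad a_2=Q\big(\Phi(x_*)-\Phi(x_0)\big).$$
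These vectors are linearly independent. Since $a_2/h_*\to Q\dot\Phi$ as $h_*\to0$, we may also assume $\langle a_1,a_2\rangle>0$.

The covariance operators satisfy $\Sigma_i=\Sigma_\circ+O(h)$, where $\Sigma_\circ$ is their common value at $h=0$ and has range $R$. Hence both marginals are admissible. Let $I-Q_i$ project onto the first $l$ eigenvectors of $\Sigma_i$. Contour integration around the nonzero spectrum of $\Sigma_\circ$ gives
$$Q_i=Q+O(h),\qquad \Sigma_i^{-1/2}(I-Q_i)=\Sigma_\circ^{-1/2}(I-Q)+O(h).$$
Fix an orthonormal basis $\xi_j$ of $R$, and choose orthonormal bases $\xi_{ij}=\xi_j+O(h)$ of the ranges of $I-Q_i$. Set $e_{ij}=\iota_i\Sigma_i^{-1/2}\xi_{ij}$, a function on the whole cube. Then $U_ie_{ij}=\xi_{ij}$, $\|e_{1j}-e_{0j}\|_\infty=O(h)$ and $e_{ij}(x_h)-e_{ij}(x_0)=O(h)$. The last estimate gives $\langle\vartheta,e_{ij}\rangle=O(h)$. Since $\vartheta$ has mean zero, (b) follows.

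Let $\vartheta_*=h^{-1}\mathbf 1_{x_*}$. Its inner products with $1$ and $e_{1j}$ in $L^2(\mu_1)$ are $O(h)$. Thus $\Pi_1\vartheta,\Pi_1\vartheta_*$ form an asymptotically orthonormal basis of the plane $E_{\mu_1}$. Likewise $\Pi_0\vartheta$ spans the line $E_{\mu_0}$, and its norm tends to one.

We have $\iota_i^*\Pi_i=Q_i\iota_i^*$, and the mean feature vectors converge to a point of $\Phi(x_0)+R$. Therefore
$$h^{-1}\iota_i^*\Pi_i\vartheta\to a_1\quad(i=0,1),\qquad h^{-1}\iota_1^*\Pi_1\vartheta_*\to a_2 .$$
The map $A=[a_1,a_2]:\mathbb R^2\to\mathcal H$ is injective, so $\lambda(\mu_i)\ge ch^2$.

The space $E_{\mu_i}$ is invariant under $\iota_i\iota_i^*$, so on it $U_i$ is the polar factor of the restriction of $\iota_i^*$. Polar factors are continuous at injective maps with finite-dimensional domain. Hence the limits in (c) exist, lie in $R^\perp$, and equal
$$\zeta_0=a_1/\|a_1\|,\qquad \zeta_1=A(A^*A)^{-1/2}(1,0)^{\mathsf T}.$$
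If they were equal, injectivity of $A$ would make $(1,0)^{\mathsf T}$ an eigenvector of $A^*A$. This contradicts $\langle a_1,a_2\rangle>0$. □

**Proof of Theorem 1.** In Steps 1 and 2, $\nu$ is any fixed admissible marginal.

*Step 1: the bound $m^{-u}$ for $S_X$ and $V$, when $u<1/2$.* Take the marginals of Lemma 2 and $g_i=\delta\,\Pi_i\vartheta$, where $\delta=c_2h^{2u}$ and $c_2$ is small. Lemma 1(a) applies to $P_i=P_{\mu_i,g_i}$. On the support of $P_0$, the ratio of the point masses of $P_1$ and $P_0$ is $1+O(h)$. The remaining mass of $P_1$ is $h^2$. So the squared Hellinger distance is $O(h^2)$.

Since $h=o(\delta)$, the feature subspace $S_X^{(i)}$ of $P_i$ has the orthonormal basis
$$U_if_{i1}=\xi_1+\delta\zeta_i+o(\delta),\qquad U_if_{ij}=\xi_j+o(\delta)\quad(j\ge2).$$
The projection $Q'$ onto the complement of $S_X^{(0)}$ tends to $Q$. Consequently
$$d(S_X^{(0)},S_X^{(1)})\ge\|Q'(U_1f_{11}-U_0f_{01})\|=\delta\big(\|\zeta_1-\zeta_0\|+o(1)\big).$$
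Applying the adjoints of the two NCCCOs to the unit vector $U_Y\psi_1$ shows that they are at least $\sigma\|U_1f_{11}-U_0f_{01}\|\ge c\delta$ apart. Le Cam's bound with $h=cm^{-1/2}$ completes this step.

*Step 2: the bound $m^{-u/(2u+p)}$ for $\mathcal F_X$, $S_X$ and $V$.* Let $\mu$ be uniform on the centers of a partition of $\mathcal I$ into $n$ congruent cubes. As $n\to\infty$, its covariance operator converges to that of Lebesgue measure, which has infinite rank. So $\mu$ is admissible for large $n$.

If $p>0$, extend $f\in L^2(\mu)$ by disjoint rescaled copies of a smooth bump. The extension has $H^\beta$ norm at most $Cn^{\beta/D}\|f\|$. This is immediate for integer orders and follows for other orders by interpolation. By (4.2), $\lambda(\mu)\ge cn^{-1/p}$.

Form $J=\lfloor n/(l+2)\rfloor$ disjoint blocks of $l+2$ grid points. Membership of $E_\mu$ imposes $l+1$ linear conditions. So the $i$-th block supports some $b_i\in E_\mu$ with $\sum_xb_i(x)^2=1$. Put
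$$g_\omega=a\sum_i\omega_ib_i,\qquad a=c_3m^{-u/(2u+p)},\qquad n\asymp m^{p/(2u+p)},$$
where $n$ is a large constant if $p=0$. For small $c_3$, Lemma 1(a) applies.

The norm $\|g_\omega\|$ does not depend on $\omega$, and the densities are at least $1/2$. So the pairwise divergences are at most $Ca^2\le c_0J/m$. If $\omega,\omega'$ differ in at least $J/8$ places, then $\|g_\omega-g_{\omega'}\|\ge ca$. Moreover,
$$d(\mathcal F_X^\omega,\mathcal F_X^{\omega'})^2=1-\langle f_1^\omega,f_1^{\omega'}\rangle^2\ge\tfrac12\|g_\omega-g_{\omega'}\|^2,\qquad \|T_\omega-T_{\omega'}\|_{\rm HS}=\sigma\|g_\omega-g_{\omega'}\|.$$
The marginals are fixed, so the same separations hold for $S_X$ and $V$. Fano's bound applies.

*Step 3: the bound $m^{-r/(2r+2p)}$ for $V$.* Use the grid for both $\mu$ and $\nu$, with block functions $b_i$ and $b_j'$. Apply Lemma 1(b) to
$$G_\omega=a\sum_{i,j}\omega_{ij}b_i(x)b_j'(y),\qquad a=c_4m^{-r/(2r+2p)},\qquad n\asymp m^{p/(2r+2p)}.$$
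There are $J^2$ signs. For small $c_4$ the divergences are at most $Ca^2\le c_0J^2/m$, and the separation is at least $ca$. Fano's bound applies again.

*Step 4: the bound $m^{-r/(r+1)}$ for $V$.* Let $\mu=\nu$ put a small mass $w$ on one fixed point and spread the rest evenly over $l+1$ other fixed points. These marginals are admissible. Interpolation at the $l+2$ points and (4.2) give $\lambda(\mu),\lambda(\nu)\ge cw$.

Let $b,b'$ be the projections of the indicator of the light point onto $E_\mu,E_\nu$. By (4.1), each differs from that indicator by $O(w)$ uniformly. Hence $G=c_5w^{r-1}b(x)b'(y)$ satisfies
$$\|G\|\asymp c_5w^r,\qquad G\ge-Cw^r,\qquad \|G\|_{L^1}\le Cw^{r+1}.$$
Lemma 1(b) applies for small $c_5$. The laws $Q_0,Q_G$ have squared Hellinger distance at most $Cw^{r+1}$, and their NCCCOs are $\sigma\|G\|$ apart. Apply Le Cam's bound with $w=cm^{-1/(r+1)}$.

Finally, exchanging $(X,t)$ with $(Y,q)$ gives Steps 1 and 2 with $\min\{r,q\}$ in place of $u$. One of these two indices equals $s$. If $s\ge1/2$, then $\alpha_{\rm var}\le s$ and Step 1 is not needed. □

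### 4.2. Proof of Theorem 2

The estimators use disjoint batches of the sample. We begin with the cost of not knowing $U$. For a batch of $n$ observations, let $\widehat\Sigma$ and $\widehat U$ be the covariance operator and the polar factor of the empirical measure $P_n$. The vector $\widehat Uf$ is computed from the values of $f$ on the batch, without regularization.

**Lemma 3.** *Let $0<a<1/2$, and let $f=K^aw$ and $f'\in L^2$ be fixed. Then*
$$\big(\mathbb E\|\widehat Uf'-Uf\|^2\big)^{1/2}\le\|f'-f\|+C\|w\|\,n^{-a}.$$
*The same holds, in Hilbert–Schmidt norm, when $f,f',w$ are Hilbert–Schmidt operators into $L^2$.*

**Proof.** Since $\widehat U$ is a contraction on $L^2(P_n)$, we have $\mathbb E\|\widehat Ug\|^2\le\|g\|^2$ for every fixed $g$. Let $f_0=\mathbf 1_{[1/n,1]}(K)f$, so that $\|f-f_0\|\le n^{-a}\|w\|$. It remains to bound $\widehat Uf_0-Uf_0$.

Write $f_0=\iota h$ with $h=UK^{-1/2}f_0$. Then
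$$\widehat Uf_0-Uf_0=(\widehat\Sigma^{1/2}-\Sigma^{1/2})h=\int_0^\infty e^{-y\widehat\Sigma^{1/2}}(\widehat\Sigma-\Sigma)\,e^{-y\Sigma^{1/2}}h\,dy .$$
This is the usual integral solution of a Sylvester equation [2, Section VII.2]. To check it, differentiate $e^{-y\widehat\Sigma^{1/2}}(\widehat\Sigma^{1/2}-\Sigma^{1/2})e^{-y\Sigma^{1/2}}h$, which tends to zero as $y\to\infty$.

We have $\widehat\Sigma=P_n(\phi\otimes\phi)-P_n\phi\otimes P_n\phi$ and $\|\phi\|\le1$. Hence $\mathbb E\|(\widehat\Sigma-\Sigma)v\|^2\le4n^{-1}\|\Sigma^{1/2}v\|^2$ for fixed $v$. Also,
$$\|\Sigma^{1/2}e^{-y\Sigma^{1/2}}h\|\le\|w\|\sup_{\lambda\ge1/n}\lambda^ae^{-y\sqrt\lambda}\le C\|w\|\,y^{-2a}e^{-y/(2\sqrt n)} .$$
The right side has integral $C\|w\|n^{1/2-a}$, and Minkowski's inequality gives the claim. For operators, sum over an orthonormal basis. □

**Estimation of the operator.** From $n$ pairs of independent observations form the unbiased estimator
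$$\widetilde\Sigma_{YX}=\frac1{2n}\sum_{i=1}^n\big(\Phi_Y(Y_i)-\Phi_Y(Y_i')\big)\otimes\big(\Phi_X(X_i)-\Phi_X(X_i')\big).$$
Put $\Delta_{YX}=\widetilde\Sigma_{YX}-\Sigma_{YX}$. For fixed bounded operators $A,B$, bounding the variance of each summand by its second moment gives
$$\mathbb E\|B\Delta_{YX}A^*\|_{\rm HS}^2\le\frac2n\Big(\mathbb E\big[\|B\phi_Y\|^2\|A\phi_X\|^2\big]+\mathbb E\|B\phi_Y\|^2\,\mathbb E\|A\phi_X\|^2\Big).\tag{4.3}$$
This applies to any two of the variables, equal or not. The resulting moments involve the leverage
$$\Lambda_\lambda=\|(\Sigma+\lambda)^{-1/2}\phi\|^2\le1/\lambda,$$
which is estimated in Lemma 10 of Appendix A.

Fix an integer $k_0\ge2r$ and define
$$R_\lambda=\sum_{j=1}^{k_0}(-1)^{j-1}\binom{k_0}j(\widetilde\Sigma+j\lambda)^{-1},\qquad J_\lambda=\Sigma^{1/2}R_\lambda\Sigma^{1/2}.$$
Let $\bar J_\lambda$ be $J_\lambda$ with $\Sigma$ in place of $\widetilde\Sigma$. Partial fractions give $I-\bar J_\lambda=\prod_{j=1}^{k_0}j\lambda(\Sigma+j\lambda)^{-1}$. Hence
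$$0\preceq\bar J_\lambda\preceq I,\qquad \|(I-\bar J_\lambda)\Sigma^a\|\le C\lambda^a\quad(0<a\le k_0).\tag{4.4}$$

**Lemma 4.** *Fix $\theta<1$, $a>0$ and $\kappa>\max\{p,1-2a\}$. For large $n$ and $n^{-\theta}\le\lambda\le1$, there is an event $\Omega$ of probability at least $1-1/n$ on which $\|(\Sigma+\lambda)^{1/2}R_\lambda(\Sigma+\lambda)^{1/2}\|\le C$. For every fixed Hilbert–Schmidt operator $W$,*
$$\mathbb E\,\mathbf 1_\Omega\|(J_\lambda-\bar J_\lambda)\Sigma^aW\|_{\rm HS}^2\le Cn^{-1}\lambda^{-\kappa}\|W\|^2_{\rm HS}.$$

**Proof.** Lemma 3.6 of [17] concerns the empirical second moment $\widetilde\Sigma$ of $n$ i.i.d. vectors in a Hilbert unit ball. It gives $\Sigma+\lambda\preceq2(\widetilde\Sigma+\lambda)$ with probability at least $1-\delta$, provided $9n^{-1}\log(n/\delta)\le\lambda\le\|\Sigma\|$. For $\lambda>\|\Sigma\|$ the inequality is automatic. Take this event as $\Omega$, with $\delta=1/n$. The first claim follows.

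For a vector $w$, put $v_j=(\Sigma+j\lambda)^{-1}\Sigma^{1/2+a}w$. On $\Omega$ the resolvent identity gives
$$\|(J_\lambda-\bar J_\lambda)\Sigma^aw\|\le C\sum_j\|(\Sigma+\lambda)^{-1/2}(\widetilde\Sigma-\Sigma)v_j\| .$$
Here $\langle v_j,\phi\rangle=\iota v_j=K^aw_j$ with $\|w_j\|\le\|w\|$. Apply (4.3) and Lemma 10(a,b), and sum over the columns of $W$. □

**Lemma 5.** *For every $\gamma>0$ there is an estimator $\Theta:\mathcal H_X\to\mathcal H_Y$ such that*
$$\|\Sigma_Y^{1/2}\Theta\Sigma_X^{1/2}-V\|_{\rm HS}=O_P(m^{-\alpha_{\rm op}+\gamma}).$$

**Proof.** Take $n\asymp m$. Compute all the operators $R$ from one batch, and $\widetilde\Sigma_{YX},\widetilde\Sigma_{YZ},\widetilde\Sigma_{ZX}$ from three further batches. We work on the events of Lemma 4. All errors below are in Hilbert–Schmidt norm.

*The term $V_{YX}$.* Fix $\kappa>\max\{2p,1-r\}$ and put $\lambda=n^{-1/(2r+\kappa)}$. Then $2r+\kappa>1$ and $n^{-1}\lambda^{-\kappa}=\lambda^{2r}$. For $\Theta_1=R^Y_\lambda\widetilde\Sigma_{YX}R^X_\lambda$, the error $\Sigma_Y^{1/2}\Theta_1\Sigma_X^{1/2}-V_{YX}$ equals
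$$(J^Y_\lambda-I)V_{YX}+J^Y_\lambda V_{YX}(J^X_\lambda-I)+\Sigma_Y^{1/2}R^Y_\lambda\Delta_{YX}R^X_\lambda\Sigma_X^{1/2}.$$
The first two terms are $O_P(\lambda^r)$ by (4.4) and Lemma 4. The last is $O_P(\lambda^r)$ by (4.3) and Lemma 10(a,c). As $\kappa$ decreases, the exponent $r/(2r+\kappa)$ tends to $\min\{r/(2r+2p),r/(r+1)\}$.

*The term $A=V_{YZ}V_{ZX}$.* Now fix $\kappa>\max\{p,1-2s\}$, and put $\epsilon=n^{-1/(2s+\kappa)}$ and $\epsilon'=\sqrt\epsilon$. Then $2s+\kappa>1$, $n\epsilon\ge1$ and $n^{-1}\epsilon^{-\kappa}=\epsilon^{2s}$. As in the combination technique for sparse grids [12], set
$$\begin{aligned}
\Psi(\lambda,\lambda')&=R^Y_\lambda\widetilde\Sigma_{YZ}R^Z_{\epsilon'}\widetilde\Sigma_{ZX}R^X_{\lambda'},\\
\Theta_2&=\Psi(\epsilon,\epsilon')+\Psi(\epsilon',\epsilon)-\Psi(\epsilon',\epsilon').
\end{aligned}$$
We claim that for each of these three pairs
$$\Sigma_Y^{1/2}\Psi(\lambda,\lambda')\Sigma_X^{1/2}=\bar J^Y_\lambda A\bar J^X_{\lambda'}+O_P(\epsilon^s).\tag{4.5}$$
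Expand both cross-covariances as $\Sigma+\Delta$. There are three kinds of terms.

The term without $\Delta$ is $J^Y_\lambda V_{YZ}J^Z_{\epsilon'}V_{ZX}J^X_{\lambda'}$. By Lemma 4, replacing each $J$ by $\bar J$ costs $O_P(\epsilon^s)$. By (4.4) with $a=2s$, replacing $\bar J^Z_{\epsilon'}$ by $I$ costs $O(\epsilon^s)$.

The term containing only $\Delta_{YZ}$ has norm at most
$$C\|(\Sigma_Y+\lambda)^{-1/2}\Delta_{YZ}R^Z_{\epsilon'}\Sigma_Z^{1/2}V_{ZX}\|_{\rm HS}.$$
For a basis vector $e$, the variable $\langle\phi_Z,R^Z_{\epsilon'}\Sigma_Z^{1/2}V_{ZX}e\rangle$ is the function $U_Z^*J^Z_{\epsilon'}V_{ZX}e$ of $Z$. In (4.3), split $J=\bar J+(J-\bar J)$. Use Lemma 10(a,b) for the first part and $\Lambda_\lambda^Y\le1/\epsilon$ for the second. Given the first batch, the second moment is at most
$$Cn^{-1}\epsilon^{-\kappa}+C(n\epsilon)^{-1}\|(J^Z_{\epsilon'}-\bar J^Z_{\epsilon'})V_{ZX}\|^2_{\rm HS}=O_P(\epsilon^{2s}).$$
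The term containing only $\Delta_{ZX}$ is symmetric.

For the term containing both, assume by symmetry that $\lambda'=\epsilon'$. Put $\Xi=(\Sigma_Y+\lambda)^{-1/2}\Delta_{YZ}R^Z_{\epsilon'}$. Apply (4.3) first to $\Delta_{ZX}$ and then to $\Delta_{YZ}$, using $\Lambda_{\epsilon'}\le1/\epsilon'$ each time. Given the first batch,
$$\mathbb E\|\Xi\Delta_{ZX}(\Sigma_X+\epsilon')^{-1/2}\|_{\rm HS}^2\le\frac{C}{n\epsilon'}\,\mathbb E\|\Xi\Sigma_Z^{1/2}\|_{\rm HS}^2\le\frac{C\epsilon^{-\kappa}}{(n\epsilon')^2}\le C\epsilon^{2s}.$$
This proves (4.5).

The signed sum of the three main terms in (4.5) equals
$$A-(I-\bar J^Y_\epsilon)A\bar J^X_{\epsilon'}-\bar J^Y_{\epsilon'}A(I-\bar J^X_\epsilon)-(I-\bar J^Y_{\epsilon'})A(I-\bar J^X_{\epsilon'}).$$
Since $A=\Sigma_Y^sW\Sigma_X^s$ with $\|W\|_{\rm HS}\le M^2$, this is $A+O(\epsilon^s)$ by (4.4). As $\kappa$ decreases, $s/(2s+\kappa)$ tends to $\alpha_{\rm sub}$. Take $\Theta=\Theta_1-\Theta_2$. □

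With two new batches of size proportional to $m$, define
$$V'=\widehat\Sigma_Y^{1/2}\Theta\Sigma_X^{1/2},\qquad \widehat V=\widehat\Sigma_Y^{1/2}\Theta\widehat\Sigma_X^{1/2}.$$
Recall that $\widehat U\iota=\widehat\Sigma^{1/2}$. By (2.2), Lemma 3 applies with $f'=\iota_Y\Theta\Sigma_X^{1/2}$ and $f=U_Y^*V$. It then applies with $f'=\iota_X\Theta^*\widehat\Sigma_Y^{1/2}$ and $f=U_X^*V^*$. The index $a$ may be arbitrarily close to $\min\{s,1/2\}\ge\alpha_{\rm op}$. Thus
$$\|V'-V\|_{\rm HS}+\|\widehat V-V\|_{\rm HS}=O_P(m^{-\alpha_{\rm op}+\gamma}),\tag{4.6}$$
which is the bound on $\mathcal E_{\rm op}$.

**Estimation of the canonical functions.** The faster rate rests on the next lemma. Its proof is the bootstrap used for eigenfunctions of hypercontractive semigroups [18].

**Lemma 6.** *For every $2\le\pi<\infty$ there is $C_\pi$ such that $\|f\|_{L^\pi}\le C_\pi\|f\|$ for all $P\in\mathcal P$ and $f\in\mathcal F_X$.*

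**Proof.** Let $H=T^*T$. By (2.2) and Lemma 9, $H$ is uniformly bounded from $L^2$ to $L^{2b}$ for some $b>1$. By (2.1), its norm on $L^\infty$ is at most $4$. The Riesz–Thorin theorem makes it uniformly bounded from $L^\pi$ to $L^{b\pi}$ for all $\pi\ge2$. On $\mathcal F_X$, the operator $H$ has an inverse of norm at most $1/\tau$. Writing $f=H^jH^{-j}f$ gives $\|f\|_{L^{2b^j}}\le(C/\tau)^j\|f\|$ for every $j$. □

Write $[y]_B=\max\{-B,\min\{y,B\}\}$. The next lemma adapts the leave-one-out argument of [9,16].

**Lemma 7.** *Let $\Upsilon$ be a real response with $|\Upsilon|\le B$. Suppose that $f=\mathbb E[\Upsilon\mid X]$ satisfies $f-\mathbb Ef=K^sw$ with $\|w\|\le MB$. For each $\kappa\in(p,1)$ there is an estimator $\widehat f$, based on $O(n)$ observations, with $|\widehat f|\le B$ and*
$$\mathbb E\|\widehat f-f\|^2\le CB^2n^{-2s/(2s+\kappa)}.$$

**Proof.** Put $\lambda=n^{-1/(2s+\kappa)}$. Suppose first that $s\le1/2$. Consider ridge regression on $n$ observations with the kernel $k+1$. Its fitted values are $\widehat\Upsilon=A\Upsilon$, where $A=\Gamma(\Gamma+n\lambda)^{-1}$ and $\Gamma$ is the Gram matrix. Define
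$$\widehat f(X_n)=[\widehat\Upsilon_n-A_{nn}\Upsilon_n]_B .$$
This expression does not involve $\Upsilon_n$. It therefore defines a function of $X_n$ from the first $n-1$ observations.

The map $y\mapsto([y]_B-\Upsilon_i)^2$ is $4B$-Lipschitz, so
$$\big([\widehat\Upsilon_i-A_{ii}\Upsilon_i]_B-\Upsilon_i\big)^2\le(\widehat\Upsilon_i-\Upsilon_i)^2+4B^2A_{ii}.$$
Average over $i$, and use exchangeability and the minimizing property of ridge regression. For every $h$ in the RKHS of $k+1$ this yields
$$\mathbb E\|\widehat f-f\|^2\le\|h-f\|_{L^2}^2+\lambda\|h\|_{k+1}^2+4B^2n^{-1}\mathbb E\operatorname{tr}A .$$
Lemma 8 gives $\operatorname{tr}A\le C\lambda^{-\kappa}$. The choice $h=\mathbb Ef+\mathbf 1_{[\lambda,1]}(K)f$ has $\|h-f\|_{L^2}\le CB\lambda^s$ and $\|h\|_{k+1}\le CB\lambda^{s-1/2}$. The claim follows.

If $s>1/2$, let $\widehat h=R_\lambda\widetilde\Sigma_{X\Upsilon}$, computed from two batches, with $\Upsilon$ as its own feature. Since $\Sigma_{X\Upsilon}=\Sigma^{1/2}Uf$,
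$$U(\iota\widehat h-f)=(J_\lambda-I)Uf+\Sigma^{1/2}R_\lambda\Delta_{X\Upsilon}.$$
By (4.3), (4.4), Lemma 4 and Lemma 10(a), its second moment on $\Omega$ is at most $CB^2\lambda^{2s}$. Add to $\widehat h$ the mean of $\Upsilon-\widehat h(X)$ on a third batch. This mean has conditional variance at most $2(B^2+\|\iota\widehat h\|^2)/n$. Finally clip at $B$. The complement of $\Omega$ contributes at most $4B^2/n$. □

**Proof of Theorem 2.** It remains to treat $\mathcal E_{\rm var}$ and $\mathcal E_{\rm sub}$, and by symmetry only the $X$ view. We run a clipped version of alternating conditional expectations [4], analyzed as a noisy power method [13].

Fix $\kappa\in(p,1)$ and put $\alpha=s/(2s+\kappa)$. For $0<\gamma'<\alpha/3$ set
$$B=m^{\gamma'},\qquad \eta=m^{-\alpha+3\gamma'},\qquad \delta=\tau/8 .$$
We regard an $l$-tuple $F$ of functions as an operator $\mathbb R^l\to L^2(P_X)$. Let $\Pi$ project onto $\mathcal F_X$, and put $e(F)=\|(I-\Pi)F\|_{\rm HS}$. Call $F$ *good* if $e(F)\le\delta$ and the singular values of $\Pi F$ lie in $[1-3\delta,1+3\delta]$.

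*Clipping.* We have $\|[f]_B-f\|^2\le B^{2-\pi}\|f\|_{L^\pi}^\pi$. By Lemma 6 with $\pi$ large, for large $m$ every $f\in\mathcal F_X$ with $\|f\|\le2$ satisfies $\|[f]_B-f\|\le\eta$.

Suppose that $\|G^*G-I\|\le\delta$. Clipping is a contraction in $L^2$, so comparison with $[\Pi G]_B$ gives
$$e([G]_B)\le\|[G]_B-\Pi G\|_{\rm HS}\le e(G)+\sqrt l\,\eta .\tag{4.7}$$
If the right side is at most $\delta$, then $\|\Pi[G]_B-G\|\le2\delta$, and $[G]_B$ is good.

*Initialization.* Compute $\widehat V$ from half of the sample, with $\gamma<\alpha_{\rm op}$ in (4.6). Let $(\widehat\sigma_j,\widehat v_j,\widehat\xi_j)$, $j\le l$, be its leading singular values with their left and right singular vectors. Put $h_j=\widehat\sigma_j^{-1}\Theta^*\widehat\Sigma_Y^{1/2}\widehat v_j$. Since $\sigma_l\ge\sqrt\tau$, (4.6) gives
$$\Sigma_X^{1/2}h_j=\widehat\sigma_j^{-1}(V')^*\widehat v_j=\widehat\xi_j+o_P(1).$$
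By (4.6) and the spectral gap, the $\widehat\xi_j$ are within $o_P(1)$ of $S_X$. Center the $h_j$ by their means on a new batch. The resulting tuple $G$ has $G^*G=I+o_P(1)$ and $e(G)=o_P(1)$. So $F=[G]_B$ is good with probability tending to one.

*One round.* For each component $f$ of $F$, apply Lemma 7 four times, on new batches:

1. Regress $f(X)$ on $Z$, obtaining $a$.
2. Regress $f(X)-a(Z)$ on $Y$, obtaining $g$.
3. Regress $g(Y)$ on $Z$, obtaining $b$.
4. Regress $g(Y)-b(Z)$ on $X$, obtaining $f'$.

The responses are bounded by $B,2B,2B,4B$, and AA supplies the hypothesis of Lemma 7 each time. Conditional expectations are contractions. Hence (2.1) gives $\mathbb E\|f'-Hf\|^2\le CB^2n^{-2\alpha}$, conditionally on the earlier rounds.

Let $F'$ be the tuple of the functions $f'$. Its empirical Gram matrix $\widehat\Gamma$ on one more batch has mean squared error at most $CB^4/n$. Put $G=F'\widehat\Gamma^{-1/2}$, using a pseudoinverse if necessary, and replace $F$ by $[G]_B$.

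*Convergence.* Use a quarter of the sample for $\lceil\log^2m\rceil$ rounds, so that $n\asymp m/\log^2m$. By Markov's inequality and a union bound, with probability tending to one every round has
$$\|F'-HF\|_{\rm HS}\le\eta,\qquad \|\widehat\Gamma-(F')^*F'\|\le\eta .$$
Suppose $F$ is good. Since $H$ commutes with $\Pi$, the least singular value of $F'$ is at least $\sigma_l^2(1-3\delta)-\eta$, and $e(F')\le\sigma_{l+1}^2e(F)+\eta$. For large $m$ it follows that $\|\widehat\Gamma^{-1/2}\|\le\sigma_l^{-2}(1-4\delta)^{-1}$ and $G^*G=I+O(\eta)$. Since $\sigma_{l+1}^2/\sigma_l^2\le1-\tau$,
$$e(G)\le\frac{1-\tau}{1-\tau/2}\,e(F)+C\eta .$$
By (4.7), the next iterate is good and satisfies the same recursion with a larger $C$. The final tuple $F$ therefore has $e(F)\le C\eta$.

Centering leaves $\Pi F$ unchanged and does not increase $e(F)$. The singular values of $\Pi F$ exceed $1/2$, so $d(\widehat{\mathcal F}_X,\mathcal F_X)\le2e(F)\le C\eta$. Taking $\kappa$ close to $p$ and $\gamma'$ small gives the bound on $\mathcal E_{\rm var}$.

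*The subspace.* Compute $\widehat U_X$ from a last batch of $n'$ observations of $X$, and let $\widehat S_X$ be the range of $\widehat U_XF$. We have $\Pi F=T^*(TH^{-1}\Pi F)$. So (2.2) gives $\Pi F=K_X^uW$ with $\|W\|_{\rm HS}\le C$. By Lemma 3,
$$\|\widehat U_XF-U_X\Pi F\|_{\rm HS}=O_P\big(\eta+(n')^{-a}\big)\qquad(0<a\le u,\ a<1/2).$$
The operator $U_X\Pi F$ has range $S_X$ and singular values above $1/2$. Hence
$$d(\widehat S_X,S_X)=O_P\big(m^{-\alpha_{\rm var}+\gamma}+(n')^{-a}\big).\tag{4.8}$$
Taking $n'\asymp m$ and $a$ close to $\min\{s,1/2\}$ gives the bound on $\mathcal E_{\rm sub}$. If $2s+p<1$, take $a=s$ and $\gamma<\alpha_{\rm var}-s$ to obtain $O_P(m^{-s})$. □

### 4.3. Proof of Theorem 3

By symmetry assume $u=s$, and note that $s<1/2$. The laws in Step 2 of Section 4.1 share their marginals. Unpaired data therefore leave the bound $cm^{-\alpha_{\rm var}}$ unchanged.

In Step 1 the $Y$ marginals agree, and the $X$ marginals have squared Hellinger distance $O(h^2)$. The laws of the full data thus have squared Hellinger distance $O((m+N)h^2)$. Taking $h=c(m+N)^{-1/2}$ gives the bound $c(m+N)^{-s}$. The larger of the two bounds is at least half their sum.

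For the upper bound, add the unpaired observations to the last batch in (4.8). Then $n'\asymp m+N$, and we may take $a=s$ in both views. □

## 5. Conclusions

Under KA, AA and a fixed small spectral gap, we have found how far the exponents in both convergence theorems of [6] can be raised. The answer depends on the measure. When $2s+p<1$, the subspace distance is dominated by uncertainty about the marginals, and it overstates the difficulty of learning the canonical functions by a power of $m$.

Several questions remain. Our estimators use the indices in AA and differ from the modified Tikhonov estimator of [6], whose exact rate we have not determined. The factor $m^\gamma$ is removed only for the subspace distance with $2s+p<1$. Lemma 2 uses a differentiable feature map and nearly coincident support points, so rougher kernels or regular marginal densities may give other exponents. We also leave open the general single-view exponent for $p>0$ and $q<\min\{r,t\}$.

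## Appendix A

The following estimates hold under KA, with constants independent of the law.

**Lemma 8.** *Let $\kappa\in(p,1)$. For every probability measure $\mu$ on $\mathcal I$, the $j$-th eigenvalue of $C_\mu=\int\Phi\otimes\Phi\,d\mu$ is at most $Cj^{-1/\kappa}$. Consequently $\operatorname{tr}C_\mu(C_\mu+\lambda)^{-1}\le C\lambda^{-\kappa}$ for all $\lambda>0$. The same holds for the kernel $k+1$.*

**Proof.** Both RKHSs embed in $H^{D/(2\kappa)}(\mathcal I)$. The unit ball of that space can be covered by $\exp(C\epsilon^{-2\kappa})$ supremum-norm balls of radius $\epsilon$ [3].

If the $j$-th eigenvalue is $\lambda_j>0$, the RKHS unit ball contains a $j$-dimensional $L^2(\mu)$ ball of radius $\sqrt{\lambda_j}$. Covering it requires at least $2^j$ balls of half that radius. Hence $j\le C\lambda_j^{-\kappa}$. The trace bound follows from $\sum_j\min\{1,Aj^{-1/\kappa}\}\le CA^\kappa$, valid for all $A>0$. □

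The next embedding is of a known type; compare [21].

**Lemma 9.** *If $a>0$, $2\le\pi<\infty$ and $1/\pi>1/2-a$, then $\|K^aw\|_{L^\pi}\le C\|w\|$.*

**Proof.** For $j\ge0$ let $f_j=\mathbf 1_{(2^{-j-1},2^{-j}]}(K)K^aw$. Then $\|f_j\|\le2^{-ja}\|w\|$ and $\|f_j\|_\infty\le\|K^{-1/2}f_j\|\le C2^{j(1/2-a)}\|w\|$. Therefore $\|f_j\|_{L^\pi}\le C2^{j(1/2-a-1/\pi)}\|w\|$, which is summable. □

**Lemma 10.** *Let $0<\lambda\le1$ and $a>0$.*

*(a) If $\kappa>p$, then $\mathbb E\Lambda_\lambda\le C\lambda^{-\kappa}$.*

*(b) If $\kappa>\max\{p,1-2a\}$, then $\mathbb E[\Lambda_\lambda\,(K^aw)^2]\le C\lambda^{-\kappa}\|w\|^2$. The two factors may belong to different variables.*

*(c) If AA holds and $\kappa>\max\{2p,1-r\}$, then $\mathbb E[\Lambda^X_\lambda\Lambda^Y_\lambda]\le C\lambda^{-\kappa}$.*

**Proof.** We first show that, for $1\le\pi<\infty$,
$$\|\Lambda_\lambda\|_{L^\pi}\le C\lambda^{-\kappa}\qquad\text{if }\kappa>\max\{p,1-1/\pi\}.\tag{A.1}$$
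We may assume $\kappa<1$. For an event $A$ of positive probability, let $\Sigma_A=\mathbb E[\mathbf 1_A\,\phi\otimes\phi]$, and let $\mu$ be the conditional marginal given $A$. Then
$$\Sigma_A\preceq\Sigma,\qquad \Sigma_A\preceq2P(A)\big(C_\mu+\mathbb E\Phi\otimes\mathbb E\Phi\big).$$
By Lemma 8, the eigenvalues of $\Sigma_A$ are at most $CP(A)j^{-1/\kappa}$. Therefore
$$\mathbb E[\mathbf 1_A\Lambda_\lambda]=\operatorname{tr}\Sigma_A(\Sigma+\lambda)^{-1}\le\operatorname{tr}\Sigma_A(\Sigma_A+\lambda)^{-1}\le C\big(P(A)/\lambda\big)^\kappa .$$
For $A=\{\lambda^\kappa\Lambda_\lambda>y\}$ this gives $P(A)\le(C/y)^{1/(1-\kappa)}$. Since $\pi<1/(1-\kappa)$, (A.1) follows. The case $\pi=1$ is (a).

For (b), choose $\pi>1$ with $1-2a<1-1/\pi<\kappa$, and let $\pi'$ be the conjugate exponent. Hölder's inequality bounds the expectation by $\|\Lambda_\lambda\|_{L^\pi}\|K^aw\|^2_{L^{2\pi'}}$. Apply (A.1) and Lemma 9.

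For (c), choose $\pi\in(1,2)$ with $(1-r)/2<1-1/\pi<\kappa/2$. By Lemma 9 and duality, $K^{r/2}$ is bounded from $L^\pi$ to $L^2$. AA and the Cauchy–Schwarz inequality, applied to the matrix entries in the eigenbases, give $\|K_Y^{-r/2}T_{YX}K_X^{-r/2}\|_{\rm HS}\le M$. Hence, by (A.1) with $\kappa/2$,
$$\operatorname{Cov}(\Lambda^X_\lambda,\Lambda^Y_\lambda)=\langle\Lambda_\lambda^Y,T_{YX}\Lambda_\lambda^X\rangle\le M\|K_Y^{r/2}\Lambda^Y_\lambda\|\,\|K_X^{r/2}\Lambda^X_\lambda\|\le C\lambda^{-\kappa}.$$
The product of the means obeys the same bound by (a). □
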